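# Convex recovery of finite-alphabet signals with unequal received powers: an exact factor of two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the noise-free recovery of $d$ i.i.d. finite-alphabet symbols through a real Gaussian matrix whose columns have known, unequal powers. For equiprobable $p$-ary symbols, simplicity-based (box) recovery needs about $d(p-1)/p$ observations whatever the powers. We ask whether another convex criterion, which may use the powers but not the fading, can do better.

First, we optimize jointly over the criterion and the powers. For every $d$, the infimum of the mean number of observations is exactly $\theta d/2+(1-(1-\theta)^d)/2$, where $1-\theta$ is the probability of the most likely symbol. For equiprobable symbols, the breakpoint can therefore be halved, and no more. Below the new breakpoint, we find the exact exponent of the best success probability. The extremal criterion is a linear program of exponential size.

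Next, we fix the powers and take equiprobable, equally spaced symbols. The best mean saving is then the number of 6 dB bands that the powers occupy, up to an additive $1/2$ and a factor depending only on $p$.

*Keywords:* Compressed sensing, underdetermined system, simplicity, near-far effect, convex regularization, Wendel's theorem.

## 1. Introduction

In an overloaded uplink, a base station has to separate more sources than it has observations. Convex programming can do so because the symbols belong to a finite alphabet.

In [2], Mangasarian and Recht showed that a linear program recovers binary symbols from about half as many observations as sources. Their proof rests on Wendel's theorem [3]. Donoho and Tanner treated box constraints in [4], and larger alphabets were addressed in [5, 6]. In [1], Hajji, Aïssa-El-Bey and Amis proposed the simplicity-based criterion $(P_{SI,1})$. For equiprobable $p$-ary symbols, its breakpoint is $(p-1)/p$ observations per source.

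Two features of $(P_{SI,1})$ motivate the present work. First, its cost function is constant on its feasible set, so only the box constraint does any work. Second, Wendel's formula is unchanged when the columns are rescaled. The phase diagram in [1] thus ignores any imbalance between the received powers of the users, although such an imbalance is known to help iterative cancellation [7]. It is natural to ask whether the idle cost function can turn the near-far effect into a saving of observations, and by how much.

The known limits on convex recovery do not answer this question. Separable costs adapted to the symbol distribution were studied in [8, 9]. Celentano and Montanari [10] gave asymptotic lower bounds for broad classes of convex estimators, but for matrices with identically distributed entries. Tan, Yang and Rush [11] treated separable costs and right-rotationally invariant matrices, which excludes a fixed power profile. The closest counting results that we know are the bounds on the expected number of Pareto optima in [12, 13]. They concern one arbitrary objective and a fixed number of random linear ones, and they deteriorate when the coefficients have very different scales.

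In this paper, we allow every convex cost that does not depend on the fading. The fading matrix is real Gaussian, which covers real alphabets sent over a complex Rayleigh channel. The block-structured matrix that complex symbols produce in [1] is not covered.

Our contributions are: **(i)** a sharp finite-size converse, valid for all convex criteria, all powers and all i.i.d. finite-alphabet sources; **(ii)** a lexicographic criterion that attains it as the powers separate, with a phase diagram of Wendel type; **(iii)** the resulting optimal breakpoint and strong converse exponent; **(iv)** for equiprobable, equally spaced symbols, the order of the best saving at every prescribed power profile.

Section 2 gives the model and the known tools. Section 3 solves the joint optimization over criteria and powers. Section 4 treats a prescribed power profile, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $g$ is a standard Gaussian vector. $\Pi_C$ is the projection onto a closed convex cone $C$. $\mathcal B(d,a)$ is a binomial variable, and $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$. For a set $\mathcal K$, we write $[\mathcal K]=1$ if $\mathcal K$ is nonempty and $[\mathcal K]=0$ otherwise.

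## 2. System model and overview

### 2.1. Noise-free systems with unequal powers

With $m$ real observations, the model reads

$$y=Hx,\qquad H=G_m\Lambda,\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\quad \lambda_i>0. \tag{1}$$

The fading matrix $G_m$ consists of the first $m$ rows of an array of independent $\mathcal N(0,1)$ variables. We call $\Lambda$ the *power profile*.

The entries of $x$ are i.i.d. and independent of the fading. They take the values $\mathcal F=\{\alpha_1<\dots<\alpha_p\}$, $p\ge2$, with probabilities $\pi_1,\dots,\pi_p>0$. We normalize the smallest gap of $\mathcal F$ to $1$ and set

$$\Delta=\alpha_p-\alpha_1,\qquad \pi_*=\max_j\pi_j,\qquad \theta=1-\pi_*.$$

The *uniform case* is $\mathcal F=\{0,\dots,p-1\}$ with $\pi_j=1/p$, so that $\theta=(p-1)/p$. Every equiprobable PAM alphabet reduces to it by an affine change of variable.

**Definition 2.1.** A *criterion* is a convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ that is finite on $\mathcal F^d$. It may depend on $\Lambda$ and on the symbol distribution, but not on the fading or on $x$. It *recovers* $x$ if $x$ is the unique solution of

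$$(P_f):\quad \min_z f(z)\quad\text{subject to}\quad Hz=y.$$

We denote by $\nu_f$ the least $m\ge0$ for which $f$ recovers $x$.

An additional observation never destroys recovery. Hence the success probability with $m$ observations is $\Pr(\nu_f\le m)$, and $\nu_f\le d$ almost surely.

Independence from the fading is essential. Let $h^T$ be the first row of $H$. The convex envelope of the values $(h^Tv)^2$, $v\in\mathcal F^d$, almost surely recovers every $x$ from one observation.

### 2.2. Known results

**Theorem 2.1. Wendel [3].** *The convex hull of $k\ge1$ independent standard Gaussian vectors of $\mathbb R^m$ avoids the origin with probability*

$$P_{m,k}=2^{1-k}\sum_{i=0}^{m-1}\binom{k-1}{i}.$$

We set $P_{m,0}=1$ for all $m\ge0$.

For a closed convex cone $C\subset\mathbb R^d$, let $\delta(C)=\mathbb E\|\Pi_Cg\|^2$ be its statistical dimension. It increases with $C$ and is additive over products. Let $\nu(C)$ be the least $m$ such that $C\cap\ker G_m=\{0\}$.

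**Theorem 2.2. Conic integral geometry [14].**

*(i) $\delta(C)\le\mathbb E\,\nu(C)\le\delta(C)+\frac12$.*

*(ii) Let $0<\epsilon<1$ and $a=\sqrt{8d\ln(4/\epsilon)}$. Then $\Pr(\nu(C)\le m)$ is at least $1-\epsilon$ if $m\ge\delta(C)+a$, and at most $\epsilon$ if $m\le\delta(C)-a$.*

Statement (ii) is [14, Theorem I]. Statement (i) is trivial for a subspace. For any other cone, the conic intrinsic volumes $v_k$ satisfy [14, Section 5]

$$\Pr(\nu(C)>m)=2(v_{m+1}+v_{m+3}+\cdots),\qquad \sum_k kv_k=\delta(C),\qquad \sum_{k\text{ odd}}v_k=\tfrac12 .$$

Summing over $m\ge0$ gives $\mathbb E\,\nu(C)=\delta(C)+\frac12$.

The simplicity-based criterion equals $0$ on $[\alpha_1,\alpha_p]^d$ and $+\infty$ elsewhere. It needs $\nu_{SI}=\nu(T_x)$ observations, where $T_x$ is the tangent cone of the box at $x$. This cone is a product of lines and half-lines, so it is invariant under $\Lambda$. In the uniform case, $\mathbb E\,\delta(T_x)=\theta d$, and $\nu_{SI}/d\to\theta$ in probability.

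A classical count of regions, given in Appendix B, shows that separable costs cannot exploit the powers either.

**Proposition 2.1.** *In the uniform case, every criterion of the form $f(z)=\sum_if_i(z_i)$ satisfies $\Pr(\nu_f\le m)\le\Pr(\mathcal B(d,\theta)\le m)$, for every $\Lambda$.*

## 3. Joint optimization of the criterion and the powers

### 3.1. Proposed criterion definition

Suppose that $\lambda_{i+1}\le\lambda_i/L$ for all $i$, with $L>\Delta+2$. Let $\alpha_*$ be a most likely symbol. We order $\mathcal F$ by increasing distance from $\alpha_*$, breaking ties arbitrarily. We then order $\mathcal F^d$ lexicographically, starting with the strongest user, and denote by $r(v)$ the rank of $v$.

With $B=1+\Delta d(L-1)\lambda_1/\lambda_d$, the *lexicographic criterion* is

$$f_{\rm lex}(z)=\min\Big\{\sum_{v\in\mathcal F^d}\mu_vB^{r(v)}:\ \mu\ge0,\ \sum_v\mu_v=1,\ \sum_v\mu_vv=z\Big\}, \tag{2}$$

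with value $+\infty$ outside the box. It is convex.

Let $k(x)$ be the number of entries of $x$ that differ from $\alpha_*$. Let $O_x$ be the set of vectors $t$ such that $t_i=0$ when $x_i=\alpha_*$, and $t_i(x_i-\alpha_*)\le0$ otherwise. This is an orthant of dimension $k(x)$.

**Proposition 3.1.** *Let $\eta=(\Delta+1)/(L-1)$. If $f_{\rm lex}(z)\le f_{\rm lex}(x)$, then*

$$\Lambda(z-x)=t+e\quad\text{with}\quad t\in O_x,\quad\|e\|\le\eta\|t\|. \tag{3}$$

*The closed convex cone $C_x$ generated by these vectors $\Lambda(z-x)$ satisfies $\nu_{f_{\rm lex}}\le\nu(C_x)$ and*

$$\sqrt{\delta(C_x)}\le\frac{\sqrt{k(x)/2}+\eta\sqrt d}{1-\eta}. \tag{4}$$

*Proof of Proposition 3.1.* Let $\mu$ be optimal for $z$ in (2). Let $\mu_-$ and $\mu_+$ be the masses it gives to ranks below and above $r(x)$. Since $\sum_v\mu_vB^{r(v)}\le f_{\rm lex}(x)\le B^{r(x)}$, we have

$$(B-1)\mu_+\le\mu_-.$$

Let $V_i$ be the set of vectors of lower rank than $x$ that first differ from $x$ at index $i$. Define

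$$t_i=\lambda_i\sum_{v\in V_i}\mu_v(v_i-x_i).$$

If $x_i=\alpha_*$, then $V_i$ is empty. Otherwise, all the symbols that precede $x_i$ lie on the same side of $x_i$ as $\alpha_*$, at distance at least $1$ from $x_i$. Therefore $t\in O_x$ and $|t_i|\ge\lambda_i\,\mu(V_i)$.

The remainder $e=\Lambda(z-x)-t$ has two parts. The first comes from the entries $j>i$ of the vectors of $V_i$. Its $j$-th entry is at most

$$\Delta\lambda_j\sum_{i<j}\mu(V_i)\le\Delta\sum_{i<j}L^{i-j}|t_i|$$

in absolute value. By Young's inequality, its norm is at most $\Delta\|t\|/(L-1)$.

The second part comes from the higher ranks, and its norm is at most $\mu_+\Delta\lambda_1\sqrt d$. Since $\mu_-\le\sqrt d\,\|t\|/\lambda_d$, the choice of $B$ bounds it by $\|t\|/(L-1)$. This proves (3).

If $C_x\cap\ker G_m=\{0\}$, no other feasible point has a cost at most that of $x$, so $x$ is recovered. Finally, (3) gives

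$$\langle g,t+e\rangle\le\|t\|\big(\|\Pi_{O_x}g\|+\eta\|g\|\big),\qquad\|t+e\|\ge(1-\eta)\|t\|.$$

Hence $\|\Pi_{C_x}g\|\le(\|\Pi_{O_x}g\|+\eta\|g\|)/(1-\eta)$. Taking $L^2$ norms yields (4). □

### 3.2. Theoretical study

The following theorem shows that this construction is optimal among all criteria and all power profiles. Its phase diagram is the Wendel mixture

$$R_{m,d}(\theta)=\sum_{k=0}^d\binom dk\theta^k(1-\theta)^{d-k}P_{m,k}. \tag{5}$$

**Theorem 3.1.** *Consider model (1), with any finite alphabet and any symbol distribution.*

*(i) For every power profile, every criterion $f$ and every $0<s<1$,*

$$\mathbb E\,s^{\nu_f}\le\frac{2s}{1+s}\Big(1-\frac{\theta(1-s)}2\Big)^d+\frac{1-s}{1+s}(1-\theta)^d. \tag{6}$$

*(ii) Take $\lambda_i=L^{-i}$ and let $L\to\infty$. Then $\Pr(\nu_{f_{\rm lex}}\le m)\to R_{m,d}(\theta)$ for every $m$, and (6) becomes an equality in the limit for every $s$. Moreover,*

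$$\inf_{\Lambda,f}\mathbb E\,\nu_f=\frac{\theta d}2+\frac{1-(1-\theta)^d}2. \tag{7}$$

*(iii) If $0<\rho<\theta/2$, then*

$$\sup_{\Lambda,f}\Pr(\nu_f\le\rho d)\le e^{-d\,\mathrm{kl}(\rho\|\theta/2)}$$

*for every $d$, and this exponent is exact as $d\to\infty$. If $\rho>\theta/2$, there is an $L$, independent of $d$, for which $\Pr(\nu_{f_{\rm lex}}\le\rho d)\to1$ with $\lambda_i=L^{-i}$.*

In the uniform case, the breakpoints $1/2$, $3/4$ and $7/8$ for $p=2,4,8$ thus become $1/4$, $3/8$ and $7/16$. For a sparse finite-alphabet source whose most likely symbol is $0$, the optimum is half an observation per nonzero entry.

*Proof of Theorem 3.1.* For Statement (i), we pass from criteria to arbitrary orderings, a class that is stable under induction on $d$.

**Definition 3.1. Separation.** Given a strict total order $\prec$ on $\mathcal F^d$, let

$$\mathcal U(x)=\{u\in\mathbb R^m:\ \langle u,H(v-x)\rangle>0\text{ for all }v\prec x\},\qquad \sigma_m(\prec)=\mathbb E\,[\mathcal U(x)].$$

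The expectation is over $x$ and the fading. For $m=0$, only the first element has a nonempty set $\mathcal U(x)$, so $\sigma_0(\prec)$ is the probability of that element.

*Step 1: reduction to orders.* Order $\mathcal F^d$ by increasing values of $f$, and break ties by the usual lexicographic order of $\mathbb R^d$.

Suppose that $\mathcal U(x)$ is empty. By Gordan's theorem, some convex combination $z$ of predecessors of $x$ satisfies $Hz=Hx$. Convexity gives $f(z)\le f(x)$.

If $z$ were equal to $x$, every predecessor used would have the value $f(x)$. All of them would then be lexicographically smaller than $x$, and so would $z$, which is absurd. Thus $z\ne x$ and recovery fails. Consequently,

$$\Pr(\nu_f\le m)\le\sigma_m(\prec). \tag{8}$$

*Step 2: removal of one user.* Write $x=(x_1,x')$ and $H=(h,H')$. The order $\prec$ induces $p+1$ orders on $\mathcal F^{d-1}$:

- The order $\prec_j$ is the restriction of $\prec$ to the slice $x_1=\alpha_j$.
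- The order $\prec_*$ compares $v'$ and $x'$ by comparing the first elements of the lines $\mathcal F\times\{v'\}$ and $\mathcal F\times\{x'\}$.

Denote the corresponding quantities, for the profile $(\lambda_2,\dots,\lambda_d)$, by $\sigma_m^j$ and $\sigma_m^*$. The next lemma combines the deletion and restriction argument behind Wendel's formula [3, 15] with a splitting along lines, as in the proof of the Sauer–Shelah lemma [16].

**Lemma 3.1.** *For every order and every $m\ge1$,*

$$2\sigma_m\le\sum_j\pi_j(\sigma_m^j+\sigma_{m-1}^j)+\pi_*(\sigma_m^*-\sigma_{m-1}^*). \tag{9}$$

*Proof of Lemma 3.1.* Fix $x$ and $H$. Let $\mathcal U_+$ and $\mathcal U_-$ be the sets $\mathcal U(x)$ for the matrices $(h,H')$ and $(-h,H')$. Define

$$\mathcal K=\{u:\langle u,H'(v'-x')\rangle>0\text{ for all }v\prec x\text{ with }v_1=x_1\},$$

$$\mathcal M=\{u:\langle u,H'(v'-x')\rangle>0\text{ for all }v\prec x\}.$$

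The set $\mathcal K$ is convex and contains $\mathcal U_+$, $\mathcal U_-$ and $\mathcal M$. We claim that

$$[\mathcal U_+]+[\mathcal U_-]\le[\mathcal K]+[\mathcal K\cap h^\perp]+\big([\mathcal M]-[\mathcal M\cap h^\perp]\big). \tag{10}$$

The last difference is nonnegative. So (10) is clear unless both $\mathcal U_\pm$ are nonempty and $\mathcal K\cap h^\perp$ is empty.

In that case, $\mathcal M\cap h^\perp$ is empty too, and $\langle u,h\rangle$ has a constant nonzero sign on $\mathcal K$. Choose $u_\pm\in\mathcal U_\pm$, and put $a=\langle u_+,h\rangle$ and $b=\langle u_-,h\rangle$. For $u=|b|u_++|a|u_-$ and every $v\prec x$,

$$\langle u,H'(v'-x')\rangle>(|a|b-|b|a)(v_1-x_1)=0.$$

Hence $u\in\mathcal M$, and the right side of (10) equals $2$. The claim follows.

We now average (10). Since $h$ and $-h$ have the same law, the left side gives $2\sigma_m$.

For $x_1=\alpha_j$, the set $\mathcal K$ is the set $\mathcal U(x')$ of the order $\prec_j$. Given $h$, the projection of $H'$ onto $h^\perp$ has the law of the same model with $m-1$ observations. The first two terms on the right therefore give the sum over $j$ in (9).

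If $x$ is not the first element of its line, some $v\prec x$ has $v'=x'$, and $\mathcal M$ is empty. If $x$ is the first element, $\mathcal M$ is the set $\mathcal U(x')$ of the order $\prec_*$. So only one symbol $x_1$ contributes for each $x'$, and its probability is at most $\pi_*$. The difference in (10) is nonnegative, so its mean is at most $\pi_*(\sigma^*_m-\sigma^*_{m-1})$. □

*Step 3: induction.* The negative term in (9) prevents an induction at fixed $m$, so we use a generating function. Set

$$\omega_0=0,\qquad\omega_m=\sigma_m+\sigma_{m-1}\quad(m\ge1),\qquad\Omega=\sum_{m\ge1}\omega_ms^m,$$

with the same notation for the induced orders. For every $m\ge1$,

$$2\omega_m\le\sum_j\pi_j(\omega^j_m+\omega^j_{m-1})+\pi_*(\omega^*_m-\omega^*_{m-1}).$$

For $m\ge2$, this is the sum of (9) at $m$ and at $m-1$. For $m=1$, it follows from (9) and $\sigma_0\le\pi_*\sigma_0^*$. The latter holds because the first element of $\prec$ lies on the first line of $\prec_*$.

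Multiplying by $s^m$ and summing gives

$$2\Omega\le(1+s)\sum_j\pi_j\Omega^j+(1-s)\pi_*\Omega^*.$$

All the coefficients are now nonnegative. For $d=0$, we have $\sigma_m=1$ and $\Omega=2s/(1-s)$. By induction, for every order and every profile,

$$\Omega\le\frac{2s}{1-s}\Big(1-\frac{\theta(1-s)}2\Big)^d.$$

Finally, $\sigma_0\le(1-\theta)^d$, and (8) yields

$$\mathbb E\,s^{\nu_f}=(1-s)\sum_{m\ge0}s^m\Pr(\nu_f\le m)\le(1-s)\sum_{m\ge0}s^m\sigma_m=\frac{1-s}{1+s}(\Omega+\sigma_0).$$

This proves Statement (i).

For Statement (ii), fix $x$ and $m$. By Theorem 2.1, $O_x\cap\ker G_m=\{0\}$ with probability $P_{m,k(x)}$. On this event, there is $c>0$ such that $\|G_mt\|\ge c\|t\|$ on $O_x$. By (3), $x$ is recovered as soon as $\eta\|G_m\|<c$.

As $L\to\infty$, we have $\eta\to0$. Since $k(x)$ has the law $\mathcal B(d,\theta)$, Fatou's lemma gives

$$\liminf_{L\to\infty}\Pr(\nu_{f_{\rm lex}}\le m)\ge R_{m,d}(\theta). \tag{11}$$

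The series $(1-s)\sum_ms^mP_{m,k}$ equals $1$ for $k=0$, and $s(\frac{1+s}2)^{k-1}$ for $k\ge1$. It follows that $(1-s)\sum_ms^mR_{m,d}(\theta)$ is exactly the right side of (6). Statement (i) then forces convergence in (11) for each $m$.

Both sides of (6) equal $1$ at $s=1$. Comparing their derivatives there gives the lower bound in (7). The convergence just proved gives the upper bound, because $\nu_f\le d$.

For Statement (iii), the right side of (6) is at most $(1-\theta(1-s)/2)^d$, which is the generating function of $\mathcal B(d,\theta/2)$. Chernoff's bound gives the stated inequality.

Conversely, $P_{m,k}\ge\Pr(\mathcal B(k,1/2)\le m-1)$, so that

$$R_{m,d}(\theta)\ge\Pr(\mathcal B(d,\theta/2)\le m-1).$$

Statement (ii) and Cramér's theorem show that the exponent is exact.

If $\rho>\theta/2$, choose $L$ such that $(\sqrt{\theta/2}+\eta)^2<\rho(1-\eta)^2$. Since $k(x)/d\to\theta$ in probability, (4) and Theorem 2.2(ii) complete the proof. □

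### 3.3. Complexity analysis

As written, (2) has $p^d$ variables, and the profile $\lambda_i=L^{-i}$ has an exponential dynamic range. We use this criterion to locate the limit of convex recovery, and we do not propose it as a practical detector. The converse in Theorem 3.1 holds whatever the computational cost. The next section shows that, in the uniform case, an exponential dynamic range cannot be avoided.

## 4. Application to a prescribed power profile

In this section, we consider the uniform case and a fixed profile $\Lambda$. The best mean saving over simplicity-based recovery is

$$\Gamma(\Lambda)=\mathbb E\,\nu_{SI}-\inf_f\mathbb E\,\nu_f .$$

**Definition 4.1. Occupied bands.** A *band* is an amplitude interval $[2^k,2^{k+1})$, $k\in\mathbb Z$, which spans about 6 dB in power. We denote by $S(\Lambda)$ the number of bands that contain at least one $\lambda_i$.

**Theorem 4.1.** *In the uniform case, for all $d$, $p$ and $\Lambda$,*

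$$\frac{S(\Lambda)}{18\log_2(44p)}-\frac12\ \le\ \Gamma(\Lambda)\ \le\ 144\,S(\Lambda)+\frac12. \tag{12}$$

The number of users in each band therefore plays no role in the order of the saving.

*Proof of Theorem 4.1.* We start with the lower bound. Let $\ell=1+\lceil\log_2(10p+1)\rceil$, which is at most $\log_2(44p)$. Select one user from every $\ell$-th occupied band. This gives a set $J$ of at least $S(\Lambda)/\ell$ users whose successive amplitude ratios exceed $L=10p+1$.

We apply the lexicographic criterion to $J$ and the box constraint to the other users. Here $\eta=1/10$. By (4), Minkowski's inequality and $\theta\ge1/2$, the cone associated with $J$ has mean statistical dimension at most

$$|J|\,\frac{(\sqrt{\theta/2}+0.1)^2}{0.81}\le\frac89\,\theta|J|\le\theta|J|-\frac{|J|}{18}. \tag{13}$$

The other users contribute $\theta(d-|J|)$. Theorem 2.2(i) gives $\mathbb E\,\nu_f\le\theta d-|J|/18+1/2$, whereas $\mathbb E\,\nu_{SI}\ge\theta d$. The lower bound follows.

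For the upper bound, we use the following estimate within each band. It is proved in Appendix A.

**Proposition 4.1.** *Let $\phi$ be any real function on $\{0,1\}^k$, and let $x$ be uniform on this cube. Define*

$$K_x=\mathrm{cone}\{\xi\in\{0,1\}^k:\ \phi(x\oplus\xi)\le\phi(x)\},$$

*where $\oplus$ is addition modulo 2. Let $v_i=c_i|g_i|$, with constants $c_i\in[\frac12,1]$ and $g$ independent of $x$. Then $\mathbb E\,\mathrm{dist}^2(v,K_x)\le36$.*

Given a criterion $f$, let

$$D_x=\mathrm{cone}\{\Lambda(z-x):z\in\mathcal F^d,\ f(z)\le f(x)\}.$$

Convexity gives $\nu_f\ge\nu(D_x)$. The inclusion $D_x\subset T_x$ gives $\nu(D_x)\le\nu_{SI}$.

Call $i$ *active* if $x_i+\mathrm{sgn}(g_i)\in\mathcal F$. The vector $t=\Pi_{T_x}g$ equals $g_i$ at the active indices and $0$ elsewhere. Every $w\in D_x$ supported on the active indices satisfies

$$\|\Pi_{D_x}g\|^2\ge2\langle g,w\rangle-\|w\|^2=\|t\|^2-\|w-t\|^2. \tag{14}$$

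Fix an occupied band $[\lambda,2\lambda)$, and let $I$ be the set of its active indices. Condition on $I$, on the unordered pairs $\{x_i,x_i+\mathrm{sgn}(g_i)\}$ for $i\in I$, and on the entries of $x$ outside $I$. Then $x_I$ is uniform on a binary cube. The magnitudes $|g_i|$ remain independent half-normal variables, independent of $x_I$.

Apply Proposition 4.1 to the restriction of $f$ to this cube, with $c_i=\lambda/\lambda_i$. Let $a$ be the point of $K_x$ nearest to $v$. The vector with entries $\mathrm{sgn}(g_i)a_i/c_i$ on $I$, and zero elsewhere, belongs to $D_x$. Its squared distance from the restriction of $t$ to $I$ is at most $4\|a-v\|^2$, whose mean is at most $144$.

Let $w$ be the sum of these vectors over the occupied bands. Their supports are disjoint, so $\mathbb E\|w-t\|^2\le144\,S(\Lambda)$. By (14) and Theorem 2.2(i),

$$\mathbb E\big(\nu_{SI}-\nu(D_x)\big)\le144\,S(\Lambda)+\tfrac12. \tag{15}$$

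This proves the upper bound. □

**Corollary 4.1.** *In the uniform case, fix $p$ and let $(\Lambda_d)$ be a sequence of profiles.*

*(i) If $S(\Lambda_d)/d\to0$, then $\Pr(\nu_{f_d}\le\rho d)\to0$ for every sequence of criteria and every $\rho<(p-1)/p$. This applies whenever $\ln(\max_i\lambda_i/\min_i\lambda_i)=o(d)$.*

*(ii) If $\liminf S(\Lambda_d)/d>0$, then there are criteria $f_d$ and a ratio $\rho<(p-1)/p$ such that $\Pr(\nu_{f_d}\le\rho d)\to1$.*

*Proof of Corollary 4.1.* Let $\rho<\rho'<\theta$. The variable in (15) is nonnegative, so Markov's inequality gives

$$\Pr(\nu_f\le\rho d)\le\Pr(\nu_{SI}\le\rho'd)+\frac{144\,S(\Lambda_d)+1/2}{(\rho'-\rho)d}.$$

Both terms tend to zero. Since $S(\Lambda)\le2+\log_2(\max_i\lambda_i/\min_i\lambda_i)$, Statement (i) follows.

For Statement (ii), take the criterion used for the lower bound in (12), for which $\liminf|J|/d>0$. By (4), (13) and the law of large numbers, its product cone has statistical dimension at most $\theta d-|J|/18+o(d)$ with probability tending to $1$. Theorem 2.2(ii) completes the proof. □

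## 5. Conclusions

We determined how far a fading-independent convex criterion can exploit unequal received powers in the noise-free real Gaussian model. When the powers can be chosen, the optimal breakpoint is half the probability that a symbol differs from the most likely one. For equiprobable symbols, this is exactly half the simplicity-based breakpoint. When the powers are prescribed and the symbols are equiprobable and equally spaced, the saving is governed by the number of occupied 6 dB bands. In that case, the breakpoint $(p-1)/p$ remains optimal for every subexponential dynamic range.

Three questions remain open. The converse (6) compares generating functions, and we have not proved that $R_{m,d}(\theta)$ bounds the success probability for each single $m$. The constants in (12) are not optimized. Finally, Lemma 3.1 uses the independence of the real columns, so complex symbols over a complex channel require a different argument.

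## Appendix A. Proof of Proposition 4.1

We approximate $v$ by conditional means of random moves that do not increase $\phi$. Step 1 below is the classical convex-order bound for averages of $p$-values [17]. Step 2 is the entropy argument for Chang's inequality [18].

For $a\in[0,\frac12]^k$, let $\xi$ have independent Bernoulli entries with means $a_i$. Let $E$ be the event $\phi(x\oplus\xi)\le\phi(x)$. Put

$$W=\Pr\nolimits_\xi(E),\qquad q=\mathbb E_\xi(\xi\mid E).$$

The event $E$ contains $\{\xi=0\}$, so $W>0$. Moreover, $q\in K_x$.

*Step 1.* The vector $x\oplus\xi$ can be generated by selecting each index with probability $2a_i$ and resampling the selected entries uniformly.

Given the selected set, let $U$ be the fraction of the corresponding subcube through $x$ on which $\phi\le\phi(x)$. Ranking the points of each subcube shows that $\Pr_x(U\le u)\le u$. Since $W$ is the mean of $U$ over the selected set, Jensen's inequality gives

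$$\mathbb E_x\ln(1/W)\le1,\qquad\mathbb E_xW^{-1/2}\le2. \tag{A.1}$$

*Step 2.* The law of $\xi$ given $E$ has relative entropy $\ln(1/W)$ with respect to the product law. This is at least the sum of the relative entropies of its marginals:

$$\sum_i\mathrm{kl}(q_i\|a_i)\le\ln(1/W). \tag{A.2}$$

Pinsker's inequality and (A.1) give $\mathbb E_x\|q-a\|^2\le\frac12$. Thus

$$\mathbb E_x\,\mathrm{dist}^2(2a,K_x)\le2\qquad\text{for every }a\in[0,\tfrac12]^k. \tag{A.3}$$

*Step 3.* It remains to handle the unbounded entries of $v$. For $\tau\ge3$, set

$$\epsilon(\tau)=\tfrac14e^{-\tau^2/3},\qquad b=\int_3^\infty2\epsilon(\tau)\,d\tau\le\tfrac14e^{-3}.$$

Define $a^\tau$ as follows:

- If $v_i>\tau$, the index $i$ is *high* and $a_i^\tau=\frac12$.
- If $b<v_i\le\tau$, the index $i$ is *low* and $a_i^\tau=\epsilon(\tau)$.
- Otherwise, $a_i^\tau=0$, and hence $q_i=0$.

The Gaussian tail and density bounds give

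$$\Pr(i\text{ high})\le0.266\,e^{-\tau^2/2},\qquad\Pr(i\text{ low})\ge0.97. \tag{A.4}$$

Fix $\tau$, write $\epsilon=\epsilon(\tau)$, and take $a=a^\tau$.

Consider first the low indices. For a unit vector $u$ supported on them, expanding the fourth power gives

$$\mathbb E_\xi\langle u,\xi-a\rangle^4\le\max(\epsilon,3\epsilon^2)=\epsilon.$$

Conditioning on $E$ and using Jensen's inequality yields $\langle u,q-a\rangle^4\le\epsilon/W$. We maximize over $u$ and apply (A.1) to obtain

$$\mathbb E\sum_{i\text{ low}}(q_i-a_i)^2\le2\sqrt\epsilon. \tag{A.5}$$

For the high indices, let $W_i^0$ and $W_i^1$ be the probabilities of $E$ when $\xi_i$ is set to $0$ and to $1$. Define

$$\zeta_i=\frac{W_i^1-W_i^0}{W_i^1+W_i^0}.$$

This variable depends only on $x$ and $(v_j)_{j\ne i}$, so it is independent of $v_i$. If $i$ is high, then $2(q_i-a_i)=\zeta_i$.

If $i$ is low, then $W=(1-\epsilon)W_i^0+\epsilon W_i^1$ and

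$$q_i=\frac{\epsilon W_i^1}{W},\qquad q_i-\epsilon=\frac{\epsilon(1-\epsilon)(W_i^1-W_i^0)}{W}.$$

We use the inequality $\mathrm{kl}(q\|\epsilon)\ge(q-\epsilon)^2/(2\max(q,\epsilon))$, which holds because the second derivative in $q$ is at least $1/q$. There are two cases.

- If $W_i^1\le W_i^0$, then $q_i\le\epsilon$ and $W\le(1-\epsilon)(W_i^0+W_i^1)$. Hence $\mathrm{kl}(q_i\|\epsilon)\ge\epsilon\zeta_i^2/2$.
- If $W_i^1>W_i^0$, then $q_i>\epsilon$ and $2WW_i^1\le(W_i^0+W_i^1)^2$. Hence $\mathrm{kl}(q_i\|\epsilon)\ge\epsilon(1-\epsilon)^2\zeta_i^2\ge\epsilon\zeta_i^2/2$.

By (A.1), (A.2), (A.4) and the independence of $\zeta_i$ and $v_i$,

$$0.97\,\frac\epsilon2\sum_i\mathbb E\,\zeta_i^2\le1.$$

Using this independence again for the high indices, and adding (A.5), we get

$$\mathbb E\,\mathrm{dist}^2(2a^\tau,K_x)\le8\sqrt\epsilon+\frac{2\times0.266\,e^{-\tau^2/2}}{0.97\,\epsilon}\le6.25\,e^{-\tau^2/6}. \tag{A.6}$$

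*Step 4.* Let $v^0=v-\int_3^\infty2a^\tau d\tau$. If $v_i\le b$, then $v_i^0=v_i$. Otherwise, $v_i^0$ lies between $\min(v_i,3)-b$ and $\min(v_i,3)$. Hence $v^0\in[0,3]^k$, and $v^0$ is independent of $x$.

The distance to a convex cone is a sublinear function. Minkowski's inequality, (A.3) and (A.6) give

$$\big(\mathbb E\,\mathrm{dist}^2(v,K_x)\big)^{1/2}\le3\sqrt2+2.5\int_3^\infty e^{-\tau^2/12}d\tau<4.25+2.5\times0.68<6.\qquad\square$$

## Appendix B. Proof of Proposition 2.1

The case $m=0$ is trivial, so let $m\ge1$ and fix $H$. Replace each $f_i$ by its piecewise linear interpolation on $\mathcal F$, with value $+\infty$ outside $[0,p-1]$. This can only increase $f$ and leaves it unchanged on $\mathcal F^d$, so every recovered vector is still recovered.

At a unique minimizer, a polyhedral convex function grows at least linearly on the feasible set. We may therefore add a small multiple of the interpolation of $\sum_iz_i^2$ without losing any recovered vector. The slopes of each $f_i$ are then strictly increasing, and the sets $\mathrm{int}\,\partial f(x)$, $x\in\mathcal F^d$, are disjoint open boxes.

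If $x$ is recovered, the row space of $H$ meets $\mathrm{int}\,\partial f(x)$. Otherwise, separation would give a nonzero direction in $\ker H$ along which $f$ does not increase near $x$.

Distinct recovered vectors thus correspond to distinct regions of an arrangement in $\mathbb R^m$ made of $d$ families of $p-1$ parallel hyperplanes. By deletion and restriction, the largest possible number of regions satisfies

$$N(m,d)\le N(m,d-1)+(p-1)N(m-1,d-1),\qquad N(0,d)=N(m,0)=1.$$

Hence $N(m,d)\le\sum_{k\le m}\binom dk(p-1)^k$. Dividing by $p^d$ gives the result. □
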